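\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\DeclareMathOperator{\sgn}{sgn}

\title{Universality of Agnostic Federated Averaging on Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning (FL), a server repeatedly averages the models that the available users obtain from $H$ local gradient steps. As the stepsize $\eta$ vanishes, this \emph{agnostic Federated Averaging (FedAvg)} algorithm is known to minimize an availability-weighted sum of the losses. At a fixed stepsize, on $\mu$-strongly convex and $L$-smooth losses, a round is known to contract distances by $(1-\eta\mu)^H$. We prove a sharp converse. Under any participation law that never selects a user alone, \emph{every} $\rho_H$-Lipschitz map on a bounded subset of $\R^d$, however nonlinear, is exactly the mean round map of FedAvg for suitable losses of this class with $2d$ additional parameters. We determine the largest such $\rho_H$ for all $H$ and all $\eta\le 1/L$. At $\eta=1/L$ it equals $(1-\mu/L)^H\cos^{H+1}\!\big(\pi/(H+1)\big)$. Hence the limits of convex FedAvg rounds are precisely the nonexpansive maps. We also show that for every $H\ge2$ and every such stepsize, the limit of FedAvg need not minimize the availability-weighted sum of \emph{any} surrogate losses. Finally, we give an asymptotically sharp version for small stepsizes, a version that holds along sample paths, and a proof that doubling the dimension is necessary.
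\end{abstract}

\section{Introduction}
\label{sec:intro}

Federated Learning (FL) trains one model on data that remain with many users \cite{mcmahan,kairouz}. Communication is expensive, so each user takes several gradient steps before reporting to the server. Users also come and go for reasons that the server neither controls nor knows. The simplest response is \emph{agnostic Federated Averaging (FedAvg)}, in which the server takes the plain mean of whichever models arrive.

Rahimi and Kalogerias \cite{rk} asked whether this algorithm converges and what objective it optimizes. For convex losses and a stepsize that tends to zero with the horizon, they showed that it minimizes $\sum_i p_if_i$, where $p_i$ is the expected share of user $i$ in the mean (see also \cite{rk2}). In that regime, the local steps of a round act like a single gradient step. Local training is usually run in another regime, where each user travels an appreciable distance, and the limit then moves away from the minimizer of $\sum_i p_if_i$ \cite{scaffold,fedsplit}. This leads to the questions studied here:

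\begin{quote}
\centering
\emph{\textbf{Does agnostic FedAvg still optimize an objective when the stepsize is fixed?\\ If not, which maps can its rounds perform on convex losses?}}
\end{quote}

To make these precise, fix $0\le\mu<L$ and a stepsize $0<\eta\le 1/L$. Call a loss $f:\R^n\to\R$ \emph{admissible} if $f-\frac{\mu}{2}\|\cdot\|^2$ is convex and $\nabla f$ is $L$-Lipschitz. Each user $i\in[N]$ holds an admissible loss $f_i$, and the system runs Algorithm~\ref{alg}.\footnote{This is the algorithm of \cite{rk} with exact gradients and no constraint, and $H$ counts local steps. The trajectories that we construct are bounded, so projecting onto a large ball would not change them.}

\begin{algorithm}[t]
\caption{Agnostic FedAvg with a fixed stepsize}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\hat\theta^0\in\R^n$, $H$, $\eta$.
\For{$t=1,2,\dots$}
\State A nonempty set $S^t\subseteq[N]$ of users is available.
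\State Each $i\in S^t$ computes $\theta_i^t=(\id-\eta\nabla f_i)^H(\hat\theta^{t-1})$. \Comment{\textbf{\textit{$H$ local steps}}}
\State The server sets $\hat\theta^t=\frac{1}{|S^t|}\sum_{i\in S^t}\theta_i^t$. \Comment{\textbf{\textit{Plain mean}}}
\EndFor
\end{algorithmic}
\end{algorithm}

Earlier work offers two views of this algorithm. The first treats a round as a contraction and applies fixed-point theory \cite{malinovsky,fedsplit}. The second looks for a surrogate objective. For quadratic losses, Charles and Kone\v{c}n\'y \cite{ck} showed that FedAvg is gradient descent on a weighted sum of surrogate losses, and Wang \cite{wang} recently found the exact worst-case bias of that surrogate. Charles and Rush \cite{cr} extended the surrogate view to certain generalized linear models. They also showed that iterates of a gradient map need not be gradient maps, and gave nonconvex losses on which FedAvg circles. These results leave a wide gap between gradient maps and general contractions. To our knowledge, it was not known where convex FedAvg lies in it.

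\textbf{\textit{We show that it lies at the far end:}} up to an explicit and optimal factor in the Lipschitz constant, averaging the work of convex minimizers produces every contraction. The conclusion resembles the Sonnenschein--Mantel--Debreu theorem in economics \cite{debreu}, where aggregation erases almost every trace of individual optimization. Our contributions are the following:
\begin{itemize}
\item We find the largest $\rho_H$ for which every $\rho_H$-Lipschitz map is a mean round of agnostic FedAvg. The representation is exact, and $\rho_H$ does not depend on the dimension (Theorem~\ref{thm:main}).
\item We prove that for all $H\ge2$ and $\eta\le1/L$, no choice of surrogate losses explains the limit of FedAvg under all participation laws (Theorem~\ref{thm:noobj}).
\item For small stepsizes, we show that a round can contain an arbitrary Lipschitz vector field at order $\eta^2$, and we find the optimal leading constant (Theorem~\ref{thm:small}).
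\item We reproduce arbitrary user-specific contractions along every participation sequence with at least two users per round (Theorem~\ref{thm:path}). We also show that $2d$ is the least dimension in which all strict contractions of $\R^d$ can be represented (Theorem~\ref{thm:dim}).
\end{itemize}

Several ingredients have earlier sources. For \emph{linear} operators, factorizations into orthogonal projections are studied in \cite{oikhberg}, and the constant $\cos^n(\pi/n)$ is familiar from products of rank-one projections \cite{pratapsi,xu}. The motion in Lemma~\ref{lem:lift} is a damped, discrete form of the one that makes a contraction continuous in doubled dimension \cite{alexander,bc}. Our main observation is that this motion can be carried out by gradient steps on convex functions, which we build in the manner of Fitzpatrick \cite{fitzpatrick}.

\section{Discovering the Universality Radius}
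\label{sec:setup}

Let the sets $S^t$ be drawn independently from a law $q$ on the nonempty subsets of $[N]$. Following \cite{rk}, put $p_i=\sum_{\mathcal A\ni i}q(\mathcal A)/|\mathcal A|$. These weights sum to one. The conditional expectation of $\hat\theta^t$ given $\hat\theta^{t-1}=\theta$ is the \emph{mean round map}
\begin{equation}
\cT_q(\theta)=\sum_{i=1}^Np_i\,(\id-\eta\nabla f_i)^H(\theta).
\end{equation}
If the same users take part in every round, this is the round itself.

Let $K\subset\R^d$ be bounded. We call $\Phi:K\to\R^d$ \emph{realizable in dimension $n$} if there are admissible losses on $\R^n=\R^d\times\R^{n-d}$ such that
\begin{equation}
\cT_q(x,0)=(\Phi(x),0)\qquad\text{for all }x\in K.
\end{equation}
The additional coordinates start and end at zero. Thus, if $\Phi(K)\subseteq K$, iterating $\cT_q$ iterates $\Phi$.

Throughout, we write
\[
a=1-\eta L,\qquad b=1-\eta\mu,\qquad m=\frac{a+b}{2},\qquad \delta=\frac{b-a}{2}=\frac{\eta(L-\mu)}{2},
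\]
so that $0\le a<b\le1$. A \emph{step} is a map $\id-\eta\nabla f$ with $f$ admissible. The convex functions with $1$-Lipschitz gradient are exactly the Moreau envelopes $e_\psi$ of proper closed convex functions $\psi$, and $\nabla e_\psi=\id-\prox_\psi$ \cite{bauschke}. Writing $f=\frac\mu2\|\cdot\|^2+(L-\mu)e_\psi$, we see that the steps are exactly the maps
\begin{equation}
\label{eq:step}
T=a\,\id+(b-a)\prox_\psi .
\end{equation}
Recall that $\prox_\psi(s+g)=s$ if and only if $g\in\partial\psi(s)$. Let $\Delta$ be the difference of two points and $\Delta'$ the difference of their images under a step. Monotonicity of $\partial\psi$ gives
\begin{equation}
\label{eq:disc}
\langle b\Delta-\Delta',\,\Delta'-a\Delta\rangle\ge0,
\qquad\text{or equivalently}\qquad
\|\Delta'-m\Delta\|\le\delta\|\Delta\|.
\end{equation}
This suggests looking at the disc $\D=\{w\in\CC:|w-m|\le\delta\}$. We define the \emph{universality radius}
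\begin{equation}
\label{eq:rho}
\boxed{\rho_H=\max_{w\in\D}\;\big(-\RE w^H\big).}
\end{equation}
The next lemma shows that it limits how far a round can reverse a direction. The argument is of the kind used for scaled relative graphs \cite{srg}.

\begin{lemma}[\textbf{Two-Point Obstruction}]
\label{lem:obstruction}
For all admissible losses, all $q$, and all $\theta,\theta'$,
\[
\|\cT_q(\theta)-\cT_q(\theta')\|\le b^H\|\theta-\theta'\|,
\qquad
\langle\cT_q(\theta)-\cT_q(\theta'),\theta-\theta'\rangle\ge-\rho_H\|\theta-\theta'\|^2 .
\]
\end{lemma}

\begin{proof}
Both inequalities survive averaging, so fix one user. Let $\Delta_h$ be the difference of its two trajectories after $h$ steps, with $\Delta_0\ne0$. The first inequality follows from \eqref{eq:disc}. If some $\Delta_h$ vanishes, then $\Delta_H=0$, and \eqref{eq:disc} forces $0\in\D$. In that case $\rho_H\ge0$ and the second inequality holds.

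Otherwise, let $w_h$ have modulus $\|\Delta_h\|/\|\Delta_{h-1}\|$ and argument equal to the angle between $\Delta_{h-1}$ and $\Delta_h$. By \eqref{eq:disc}, $w_h\in\D$. The angle between $\Delta_0$ and $\Delta_H$ is at most the sum of these arguments. Moving an argument towards zero at fixed modulus keeps a point in $\D$, so we may arrange equality. Then $\langle\Delta_H,\Delta_0\rangle=\RE(w_1\cdots w_H)\|\Delta_0\|^2$. By the Grace--Walsh--Szeg\H{o} coincidence theorem \cite{rs}, a product of $H$ points of a closed disc equals $w^H$ for some point $w$ of that disc.
\end{proof}

Lemma~\ref{lem:obstruction} looks at only two points. Gradient maps obey further constraints around every cycle of points \cite{rockafellar}, and for $H=1$ these exclude almost all maps. Nevertheless, we will show that when $\rho_H>0$, \emph{every} map with Lipschitz constant at most $\rho_H$ is realizable.

The mechanism is already visible for $H=2$, $\mu=0$ and $\eta=1/L$. Let $\Psi$ be any nonexpansive (that is, $1$-Lipschitz) map, and consider the assignment
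\[
(x,0)\longmapsto\Big(\tfrac14x,\ \tfrac{\sqrt3}{4}\Psi(x)\Big).
\]
It satisfies \eqref{eq:disc}. Moreover, $\Psi(x)$ is written in directions orthogonal to all the inputs, so it contributes nothing to the circulation around a cycle. The assignment therefore extends to a step, as Lemma~\ref{lem:interp} will confirm. Let the second step be the orthogonal projection onto $\{(v,\sqrt3v):v\in\R^d\}$. The first block becomes $\frac1{16}x+\frac3{16}\Psi(x)$, and every $\frac18$-Lipschitz map has this form. In this case $\rho_2=\frac18$. What remains is to handle general $H$ and $\eta$, to obtain all steps from a single loss, and to clear the second block.

\section{Universality Analysis of Agnostic FedAvg}
\label{sec:analysis}

We impose one condition on participation.

\begin{assumption}[\textbf{No Dominant User}]
\label{ass}
$p_i\le1/2$ for all $i\in[N]$.
\end{assumption}

This holds whenever at least two users take part in each round, however skewed or correlated $q$ may be.

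For a map $y$ on $K$ and two points $x,x'\in K$, write $\Delta y=y(x)-y(x')$. A \emph{program} of length $H$ is a sequence of maps $y^0,\dots,y^H:K\to\R^n$ such that, for all $1\le h\le H$ and $x,x'\in K$,
\begin{align}
\langle y^{h-1}(x),y^h(x')\rangle&=\langle y^{h-1}(x'),y^h(x)\rangle,\tag{P1}\label{P1}\\
\|\Delta y^h-m\Delta y^{h-1}\|&\le\delta\|\Delta y^{h-1}\|.\tag{P2}\label{P2}
\end{align}
Both conditions hold if $y^h=Ay^{h-1}$ for a symmetric matrix $A$ with spectrum in $[a,b]$. A program \emph{computes} $\Phi$ if $y^0(x)=(x,0)$ and the first block of $y^H(x)$ is $\Phi(x)$. Since $K$ is bounded, \eqref{P2} shows that all maps of such a program are bounded.

\subsection{Preliminary Lemmata}

We parametrize the upper half of the boundary of $\D$ by
\begin{equation}
\label{eq:w}
w=m+\delta e^{2\im\gamma},\qquad 0<\gamma<\pi/2,\qquad \vartheta=\arg w .
\end{equation}
Then
\begin{equation}
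\label{eq:chords}
w-a=2\delta\cos\gamma\;e^{\im\gamma},\qquad b-w=-2\im\delta\sin\gamma\;e^{\im\gamma}.
\end{equation}
As $a\ge0$, the first identity gives $0<\vartheta\le\gamma$. We begin by locating the maximizer in \eqref{eq:rho}.

\begin{lemma}[\textbf{Extremal Step}]
\label{lem:extremal}
We have $\rho_H>0$ if and only if $H\arcsin(\delta/m)>\pi/2$. This requires $H\ge2$, and it holds if $\eta H(L-\mu)>\pi$. When $\rho_H>0$, the maximum in \eqref{eq:rho} is attained at a point \eqref{eq:w} with
\begin{equation}
\label{eq:stationary}
(H-1)\vartheta+2\gamma=\pi .
\end{equation}
Furthermore,
\begin{align}
\rho_H&=(1-\mu/L)^H\cos^{H+1}\frac{\pi}{H+1}&&\text{if }\eta=1/L,\label{eq:rhoL}\\
\rho_H&\ge(1-\eta\mu)^H\Big(1-\frac{25}{\eta H(L-\mu)}\Big)&&\text{if }\eta H(L-\mu)\ge25.\label{eq:rholarge}
\end{align}
\end{lemma}

\begin{proof}
The arguments of the nonzero points of $\D$ form an interval with endpoints $\pm\arcsin(\delta/m)$, and $\delta\le\arcsin(\delta/m)\le\pi/2$. This gives the claims on positivity.

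Let $\rho_H>0$ and take a maximizer $w$ with $\vartheta=\arg w>0$. We may assume $H\vartheta\le\pi$, since otherwise we can reduce $\vartheta$ to $\pi/H$ at fixed modulus. The point $w$ lies on the boundary of $\D$, since otherwise we could increase its modulus. Differentiating $\RE w^H$ in $\gamma$ gives $\IM(w^{H-1}e^{2\im\gamma})=0$. As $0<(H-1)\vartheta+2\gamma<2\pi$, we obtain \eqref{eq:stationary}.

If $\eta=1/L$, then $w=b\cos\gamma\,e^{\im\gamma}$. For $H\ge2$ we get $\vartheta=\gamma=\pi/(H+1)$, which gives \eqref{eq:rhoL}. For $H=1$ both sides of \eqref{eq:rhoL} vanish.

Under the condition in \eqref{eq:rholarge}, $\D$ contains $te^{\im\pi/H}$ with
\[
t=m\cos\tfrac\pi H+\sqrt{\delta^2-m^2\sin^2\tfrac\pi H}
\ \ge\ b-\frac{m\pi^2}{2H^2}-\frac{m^2\pi^2}{\delta H^2}
\ \ge\ b\Big(1-\frac{5\pi^2}{4\delta H^2}\Big),
\]
where we used $m^2\le m\le b$ and $\delta\le\frac12$. Now $\rho_H\ge t^H$, and Bernoulli's inequality together with $5\pi^2/2<25$ finishes the proof.
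\end{proof}

Next, we show that each transition of a program is performed by a step. Define
\[
s^h=\frac{y^h-ay^{h-1}}{b-a},\qquad g^h=\frac{by^{h-1}-y^h}{b-a},
\]
so that $s^h+g^h=y^{h-1}$, and let
\begin{equation}
\label{eq:psih}
\psi_h(v)=\sup_{x\in K}\Big\{\langle g^h(x),v\rangle-\tfrac12\langle g^h(x),s^h(x)\rangle\Big\}.
\end{equation}

\begin{lemma}[\textbf{Symmetric Interpolation}]
\label{lem:interp}
For every program, $\psi_h$ is proper, closed and convex, and $g^h(x)\in\partial\psi_h(s^h(x))$ for all $x\in K$. Hence the step \eqref{eq:step} defined by $\psi_h$ sends $y^{h-1}(x)$ to $y^h(x)$.
\end{lemma}

\begin{proof}
By \eqref{P1}, $\langle g^h(x'),s^h(x)\rangle$ is symmetric in $x$ and $x'$. At $v=s^h(x)$, the term of \eqref{eq:psih} indexed by $x$ therefore exceeds the term indexed by $x'$ by
\[
\tfrac12\langle g^h(x),s^h(x)\rangle-\langle g^h(x'),s^h(x)\rangle+\tfrac12\langle g^h(x'),s^h(x')\rangle=\tfrac12\langle\Delta g^h,\Delta s^h\rangle .
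\]
This is nonnegative by \eqref{P2} and the equivalence in \eqref{eq:disc}. So the supremum at $s^h(x)$ is attained by an affine function with slope $g^h(x)$.
\end{proof}

\subsection{Client Drift and the Global Model}

A user has one loss, whereas a program may need $H$ different ones. Client drift removes this difficulty. A user that travels far visits a different region at each step, and its loss can be prescribed separately in each region. Put
\[
\lambda=a+(b-a)\frac{H}{H+1}\in(0,1).
\]

\begin{lemma}[\textbf{Drift as a Clock}]
\label{lem:clock}
Consider a bounded program in $\R^n$. For every $z\in\R^n$ of sufficiently large norm, there is an admissible loss $f$ whose step $T$ satisfies
\[
T\big(\lambda^{h-1}z+y^{h-1}(x)\big)=\lambda^hz+y^h(x),\qquad x\in K,\ \ 1\le h\le H .
\]
Consequently, $H$ steps on the loss $f(\cdot+z)$ take $y^0(x)$ to $y^H(x)-(1-\lambda^H)z$.
\end{lemma}

\begin{proof}
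Let $R$ bound all $\|s^h(x)\|$ and $\|g^h(x)\|$, so that $|\psi_h(v)|\le R\|v\|+R^2/2$. Set $\sigma_h=\frac{H}{H+1}\lambda^{h-1}z$. For $\|z\|$ large, these points are pairwise at distance at least $6HR$. Define the convex function
\begin{equation}
\label{eq:psi}
\psi(v)=\max_{1\le h\le H}\Big\{\psi_h(v-\sigma_h)+\tfrac1H\langle\sigma_h,v\rangle-\tfrac1{2H}\|\sigma_h\|^2\Big\}.
\end{equation}
Let $s=s^h(x)$, $k\ne h$ and $e=\sigma_h-\sigma_k$. At $v=\sigma_h+s$, term $h$ exceeds term $k$ by
\[
\frac{\|e\|^2}{2H}+\frac{\langle e,s\rangle}{H}+\psi_h(s)-\psi_k(s+e)\ \ge\ \frac{\|e\|^2}{2H}-2R\|e\|-3R^2\ \ge\ 0 .
\]
Thus term $h$ attains the maximum there, and Lemma~\ref{lem:interp} yields
\begin{equation}
\label{eq:subgrad}
\sigma_h/H+g^h(x)\in\partial\psi\big(\sigma_h+s^h(x)\big).
\end{equation}
Equivalently, $\prox_\psi(\lambda^{h-1}z+y^{h-1}(x))=\sigma_h+s^h(x)$. Substituting into \eqref{eq:step} proves the claim.
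\end{proof}

The server's mean now removes both the drift and whatever the program has left in the additional coordinates. We identify $\R^{3d}$ with $\R^d\times\CC^d$.

\begin{lemma}[\textbf{Program-to-Model Identity}]
\label{lem:mean}
Let Assumption~\ref{ass} hold. If a program of length $H$ in $\R^d\times\CC^d$ computes $\Phi$, then $\Phi$ is realizable in dimension $3d$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:clock} with $z\in\{0\}\times\CC^d$. We obtain an admissible loss $f$ for which $H$ steps take $(x,0)$ to $(\Phi(x),Y(x))$, for some map $Y$. No $p_i$ exceeds the sum of the others, so the $p_i$ are the side lengths of a closed, possibly degenerate, planar polygon. That is, $\sum_ip_i\omega_i=0$ for some complex numbers $\omega_i$ of modulus one. Let $f_i(x,y)=f(x,\bar\omega_iy)$. This is $f$ composed with an orthogonal map, so it is admissible, and user $i$ takes $(x,0)$ to $(\Phi(x),\omega_iY(x))$. The $p$-weighted mean of these points is $(\Phi(x),0)$.
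\end{proof}

\subsection{Lifting a Contraction and Assembling the Proof}

It remains to write the program. Its first half bends $K\times\{0\}$ onto a rescaled graph of a nonexpansive map. Its second half is linear, and carries the values of that map into the first block.

\begin{lemma}[\textbf{Lift and Return}]
\label{lem:lift}
Let $H\ge2$, $k=\lfloor H/2\rfloor$ and $j=H-k$. Let $w$ be as in \eqref{eq:w}, with $(j-1)\vartheta+\gamma\le\pi/2$, and put
\[
c=\RE w^j\,\RE w^k,\qquad r=\IM w^j\,\IM w^k .
\]
Then $0\le c\le1$ and $r>0$. For every nonexpansive $\Psi:K\to\R^d$, some program of length $H$ in $\R^d\times\R^d$ computes $c\,\id+r\Psi$.
\end{lemma}

\begin{proof}
Let $\gamma_h=(h-1)\vartheta+\gamma$. For $1\le h\le j$ we have $0<h\vartheta\le\gamma_h\le\pi/2$. Together with $0<|w|\le1$, this gives the bounds on $c$ and $r$.

For $0\le h\le k$, define
\[
y^h(x)=\big((\RE w^h)\,x,\ (\IM w^h)\,\Psi(x)\big).
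\]
The product $\langle y^{h-1}(x),y^h(x')\rangle$ is a linear combination of $\langle x,x'\rangle$ and $\langle\Psi(x),\Psi(x')\rangle$, so \eqref{P1} holds. Multiplying \eqref{eq:chords} by $w^{h-1}$ gives
\begin{align*}
y^h-ay^{h-1}&=2\delta|w|^{h-1}\cos\gamma\;\big(\cos\gamma_h\;x,\ \sin\gamma_h\;\Psi(x)\big),\\
by^{h-1}-y^h&=2\delta|w|^{h-1}\sin\gamma\;\big(\sin\gamma_h\;x,\ -\cos\gamma_h\;\Psi(x)\big).
\end{align*}
Therefore
\[
\langle b\Delta y^{h-1}-\Delta y^h,\ \Delta y^h-a\Delta y^{h-1}\rangle
=\delta^2|w|^{2h-2}\sin2\gamma\,\sin2\gamma_h\,\big(\|x-x'\|^2-\|\Delta\Psi\|^2\big)\ge0,
\]
which is \eqref{P2}.

For $1\le h\le j$, let $A_h$ be the real $2\times2$ matrix of the map $v\mapsto mv+\delta e^{2\im\gamma_h}\bar v$ on $\CC=\R^2$. It is $m$ times the identity plus $\delta$ times a reflection, so it is symmetric with eigenvalues $a$ and $b$. It also sends $w^{h-1}$ to $w^h$. Complete the program by applying $A_j,A_{j-1},\dots,A_1$, in this order, to the two blocks. By symmetry, the first row of $A_1\cdots A_j$ is the first column of $A_j\cdots A_1$, which is $(\RE w^j,\IM w^j)$. Hence the first block of $y^H(x)$ is $cx+r\Psi(x)$.
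\end{proof}

Suppose now that $\rho_H>0$, and take the maximizer $w$ of Lemma~\ref{lem:extremal}. Since $j-1\le(H-1)/2$, equation \eqref{eq:stationary} gives $(j-1)\vartheta+\gamma\le\pi/2$. So Lemma~\ref{lem:lift} applies, and
\[
r-c=-\RE w^{j+k}=\rho_H .
\]
If $\Phi$ is $\rho_H$-Lipschitz, then $\Psi=(\Phi-c\,\id)/r$ has Lipschitz constant at most $(\rho_H+c)/r=1$. We conclude that
\begin{equation}
\label{eq:program}
\text{every $\rho_H$-Lipschitz map is computed by a program of length $H$ in $\R^d\times\R^d$.}
\end{equation}
Viewing this program in $\R^d\times\CC^d$ and applying Lemma~\ref{lem:mean}, we obtain our main result. Its second part is Lemma~\ref{lem:obstruction}.

\begin{theorem}[\textbf{Universality of Agnostic FedAvg}]
\label{thm:main}
Let Assumption~\ref{ass} hold, let $\rho_H>0$, and let $K\subset\R^d$ be bounded. For every $\rho_H$-Lipschitz map $\Phi:K\to\R^d$, there are $\mu$-strongly convex, $L$-smooth losses $f_1,\dots,f_N$ on $\R^{3d}$ such that
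\[
\boxed{\ \sum_{i=1}^Np_i\,(\id-\eta\nabla f_i)^H(x,0)=(\Phi(x),0)\quad\text{for all }x\in K.\ }
\]
The radius is optimal. Whatever $q$ and the sign of $\rho_H$, if $\rho>\rho_H$ and $K$ has at least two points, then $-\rho\,\id$ is not realizable in any dimension.
\end{theorem}

By \eqref{eq:rholarge}, the sufficient constant $\rho_H$ and the necessary constant $(1-\eta\mu)^H$ have ratio tending to one as $\eta H(L-\mu)\to\infty$. For $\mu=0$, applying Theorem~\ref{thm:main} to $\rho_H\Phi$ gives an exact description.

\begin{corollary}[\textbf{Closure of Convex FedAvg}]
Let $\mu=0$, and fix $\eta$, $L$ and a law satisfying Assumption~\ref{ass}. Every strict contraction $K\to\R^d$ is realizable for all large $H$. A map $K\to\R^d$ is a uniform limit of realizable maps, with $H$ allowed to vary, if and only if it is nonexpansive.
\end{corollary}

For example, let $F$ be $\alpha$-strongly monotone and $\beta$-Lipschitz, such as the descent--ascent field of a smooth, strongly convex--strongly concave game. The iteration map $\id-(\alpha/\beta^2)F$ is $\sqrt{1-\alpha^2/\beta^2}$-Lipschitz. For $\mu=0$ and $\eta=1/L$, we have $\rho_H\ge1-\pi^2/(2H+2)$. So this iteration is FedAvg on convex losses once $H+1\ge\pi^2\beta^2/\alpha^2$.

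The construction uses heterogeneity, in an amount that grows with $K$. For $\mu=0$ and $\eta=1/L$, the choice $\|z\|=18H(H+1)R$ suffices in Lemma~\ref{lem:clock}, and the losses are then $G$-Lipschitz with $G=(18H+1)LR$. They belong to the class studied in \cite{rk}. There is no conflict with the bound proved there, which carries an additive term of order $\eta HG^2$.

\section{Consequences and Refinements}
\label{sec:consequences}

\subsection{No Surrogate Objective}

Let $\mu>0$, so that $\cT_q$ has a unique fixed point $\theta_q$. For $H=1$, this point minimizes $\sum_ip_if_i$. For quadratic losses and any $H$, it minimizes $\sum_ip_i\tilde f_i$, with surrogates $\tilde f_i$ that do not depend on $q$ \cite{ck}. One might hope that such a description of the \emph{limit} survives even when the rounds are not gradient steps. We show that it does not, even if the surrogates may be nonconvex, discontinuous and dependent on all the losses. The result parallels the theorem of Baillon, Combettes and Cominetti \cite{bcc} on periodic projections.

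\begin{theorem}[\textbf{No Surrogate Objective}]
\label{thm:noobj}
Let $H\ge2$, $0<\mu<L$ and $0<\eta\le1/L$. There are finitely many admissible losses $f_1,\dots,f_N$ on $\R^6$ with the following property. For any functions $\tilde f_1,\dots,\tilde f_N:\R^6\to\R$, there is a law $q$ under which Algorithm~\ref{alg} converges to $\theta_q$ from every initial point, and $\theta_q$ is not the unique minimizer of $\sum_ip_i\tilde f_i$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:lift} applies for all small $\gamma$. Fix the resulting $c\in[0,1]$ and $r>0$. Choose $M\ge3$ so large that $\omega=e^{2\pi\im/M}$ satisfies $|1-\omega|\le r$. On the set $K$ of points $x_k=\omega^k\in\CC=\R^2$, with indices modulo $M$, define $M+2$ fields
\[
F_+(x)=\omega x,\qquad F_-(x)=\bar\omega x,\qquad F_k(x)=x-x_k-x_{k+1}.
\]
For each of them, $\id-F$ is $r$-Lipschitz. Hence $\id-(1-c)F=c\,\id+(1-c)(\id-F)$ has the form treated in Lemma~\ref{lem:lift}. By Lemma~\ref{lem:mean}, it is realized on $\R^6$ by a pair of users with equal weights. Take these $M+2$ pairs as the population.

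We have $F_+(x_k)+F_k(x_k)=0$ and $F_-(x_{k+1})+F_k(x_{k+1})=0$. If exactly the pairs $+$ and $k$ take part in every round, the round is a strict contraction that fixes $(x_k,0)$, so FedAvg converges to this point. With the pairs $-$ and $k$, it converges to $(x_{k+1},0)$. In both cases the four active users have weight $1/4$.

Suppose that each of these $2M$ limits is the unique minimizer of the corresponding surrogate objective. Let $V_+(x)$, $V_-(x)$ and $V_k(x)$ be the sums of the two surrogates of each pair at $(x,0)$. Then
\begin{align*}
V_+(x_k)+V_k(x_k)&<V_+(x_{k+1})+V_k(x_{k+1}),\\
V_-(x_{k+1})+V_k(x_{k+1})&<V_-(x_k)+V_k(x_k).
\end{align*}
Adding the two inequalities cancels $V_k$. Summing the result over $k$ gives $0<0$.
\end{proof}

\subsection{Small Stepsizes}

When $\eta HL$ is small, a round is close to the identity and $\rho_H<0$. To first order in $\eta$, the mean round is a gradient step on the objective of \cite{rk}. Universality appears at the next order, with radius
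\[
r_H=\frac H2\cot\Big(\frac{\pi}{2H}\Big)\,\delta^2 .
\]
For large $H$, this is about $\big(\eta H(L-\mu)\big)^2/(4\pi)$.

\begin{theorem}[\textbf{Universality at Second Order}]
\label{thm:small}
Let $H\ge2$ and $\eta HL<1/2$, and let Assumption~\ref{ass} hold. If $E:K\to\R^d$ has Lipschitz constant at most $(1-2\eta HL)r_H$, then $m^H\id+E$ is realizable in dimension $3d$. Conversely, let $J$ be the quarter turn of $\R^2$. If $c\,\id+rJ$ is realizable on the closed unit disc, for some $c\in\R$ and in some dimension, then $r\le(1+\eta HL)r_H$.
\end{theorem}

\begin{proof}
Put $\epsilon=\delta/m$ and $\kappa^2=1-2\epsilon^2H^2$. Since $m\ge1-\eta L\ge\frac34$, we have $\epsilon H\le\frac23\eta HL$, and so $\kappa^2\ge1-\eta HL$. Let $\Psi$ be nonexpansive. Then $W(x)=(x+\im\Psi(x))/\sqrt2\in\CC^d$ is nonexpansive too. Define
\[
\nu_h=\kappa e^{\im\pi h/H},\qquad
\zeta_h=\epsilon\sum_{k=1}^h\nu_k,\qquad
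t_h=\IM(\bar\zeta_{h-1}\nu_h),\qquad
\beta_h=\epsilon\sum_{k=1}^ht_k .
\]
Then $0\le t_h\le\epsilon(h-1)$ and $0\le\beta_h\le\epsilon^2H^2/2$. Let $y^h=m^hu^h$, where
\[
u^h(x)=\big(x+\beta_h\Psi(x),\ \zeta_hW(x)\big).
\]
Thus $u^h=u^{h-1}+\epsilon v^h$ with $v^h=(t_h\Psi,\nu_hW)$. We check that $y^0,\dots,y^H$ is a program. First,
\[
\langle u^{h-1}(x),v^h(x')\rangle-\langle u^{h-1}(x'),v^h(x)\rangle
=\big(t_h-\IM(\bar\zeta_{h-1}\nu_h)\big)\big(\langle x,\Psi(x')\rangle-\langle x',\Psi(x)\rangle\big)=0,
\]
which gives \eqref{P1}. Second,
\[
\|\Delta v^h\|^2\le(t_h^2+\kappa^2)\|x-x'\|^2\le(1-\epsilon^2H^2)\|x-x'\|^2\le(1-\beta_{h-1})^2\|x-x'\|^2\le\|\Delta u^{h-1}\|^2,
\]
which gives \eqref{P2}. The program computes $m^H(\id+\beta_H\Psi)$. Since
\[
\sum_{1\le k<h\le H}\sin\frac{\pi(h-k)}{H}=\sum_{l=1}^{H-1}(H-l)\sin\frac{\pi l}{H}=\frac H2\cot\frac{\pi}{2H},
\]
we have $m^H\beta_H=m^{H-2}\kappa^2r_H\ge(1-2\eta HL)r_H$. Lemma~\ref{lem:mean} now proves the first claim.

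For the converse, suppose first that the losses are $C^\infty$. The Jacobian of one user's $H$ steps is
\[
B=(mI+\delta R_H)\cdots(mI+\delta R_1),
\]
with symmetric matrices $R_h$ of norm at most one. With $v=(e_1+\im e_2)/\sqrt2$, we have $\IM(v^*Bv)=(B_{12}-B_{21})/2$. Expand $B$ in the $R_h$. The terms of degree at most one are symmetric and contribute nothing. The terms of degree at least three have total norm at most $\binom H3\delta^3$. With $\xi_h=R_hv$, the terms of degree two contribute
\[
\frac{m^{H-2}\delta^2}{2\im}\sum_{h,k}\sgn(h-k)\,\xi_h^*\xi_k .
\]
The skew-symmetric matrix $(\sgn(h-k))_{h,k}$ has the eigenvectors $(\omega^k)_k$, where $\omega^H=-1$, with eigenvalues $(\omega+1)/(\omega-1)$. Its norm is therefore $\cot(\pi/2H)$. As $\|\xi_h\|\le1$, we obtain
\[
\tfrac12|B_{12}-B_{21}|\le r_H+\tbinom H3\delta^3\le(1+\eta HL)r_H ,
\]
where the last step uses $r_H\ge H^2\delta^2/4$. By Green's theorem, the circulation of $\cT_q$ around the unit circle of $\R^2\times\{0\}$ is at most $2\pi(1+\eta HL)r_H$. This bound extends to all admissible losses, because mollification preserves admissibility and the mollified gradients converge uniformly. The circulation of $c\,\id+rJ$ is $2\pi r$.
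\end{proof}

\subsection{Individual Sample Paths}

Theorem~\ref{thm:main} concerns the mean of a round. At $\eta=1/L$, each user can spend its last step clearing the second block itself. Indeed, let $H\ge3$ and let $\Phi$ have Lipschitz constant at most $b\rho_{H-1}=b^H\cos^H(\pi/H)$. Apply \eqref{eq:program} to $\Phi/b$ with $H-1$ steps, and append the linear step $(x,y)\mapsto(bx,0)$, which is allowed because $a=0$. This gives
\begin{equation}
\label{eq:clean}
\text{a program of length $H$ in $\R^{2d}$ with }y^0(x)=(x,0)\text{ and }y^H(x)=(\Phi(x),0).
\end{equation}
If the users also reset one another's clocks, the representation holds path by path.

\begin{theorem}[\textbf{Pathwise Universality}]
\label{thm:path}
Let $\eta=1/L$ and $H\ge3$. Let $K\subset\R^d$ be bounded and convex, and let $\Phi_1,\dots,\Phi_N:K\to K$ have Lipschitz constants at most $(1-\mu/L)^H\cos^H(\pi/H)$. There are admissible losses on $\R^{2d+N}$ with the following property. For every $x^0\in K$ and \emph{every} sequence of sets with $|S^t|\ge2$, the first block $x^t$ of Algorithm~\ref{alg}, started at $(x^0,0,0)$, satisfies
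\[
x^t=\frac1{|S^t|}\sum_{i\in S^t}\Phi_i(x^{t-1})\qquad\text{for all }t\ge1 .
\]
\end{theorem}

\begin{proof}
Write points as $(x,y,u)$ with $u\in\R^N$, and let $e_i$ be the $i$th coordinate vector of the last block. For user $i$, pad the program \eqref{eq:clean} for $\Phi_i$ with $u=0$. Form $\psi$ as in \eqref{eq:psi} with $z=-Ze_i$, where $Z$ is large and common to all users. Add to $\psi$ the indicator function of the closed convex set
\[
C_i=\big\{(x,y,u):\ u_i\ge-\tfrac{H}{H+1}Z,\ \ u_l=0\text{ for }l\ne i\big\}.
\]
All points $\sigma_h+s^h(x)$ lie in $C_i$, so \eqref{eq:subgrad} remains true. For $h=1$, every vector $(0,0,u)$ with $u_i\le0$ is normal to $C_i$ at these points. Adding such a vector to the input of the first step therefore does not change its output. Thus $H$ steps take every $(x,0,u)$ with $x\in K$ and $u_i\le-Z$ to $(\Phi_i(x),0,-\lambda^HZe_i)$.

Let $f_i$ be this loss translated by $2Ze_i$. Then user $i$ takes every $(x,0,u)$ with $x\in K$ and $u_i\le Z$ to $(\Phi_i(x),0,(2-\lambda^H)Ze_i)$. After a mean over two or more users, the first block lies in $K$, the second is zero, and every coordinate of the third is at most $Z$. Induction on $t$ completes the proof.
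\end{proof}

Neither \eqref{eq:clean} nor Lemma~\ref{lem:interp} uses boundedness of $K$. With $a=0$ and $b=1$, they give a statement of independent interest in convex analysis: \emph{for $H\ge3$, every $\cos^H(\pi/H)$-Lipschitz map of $\R^d$ is the restriction to $\R^d\times\{0\}$ of a composition of $H$ proximal maps of $\R^{2d}$.}

\subsection{The Additional Coordinates Are Necessary}

Our last result identifies the dimension at which universality sets in. The lower bound adapts the ``simplex with flaps'' of Belk and Connelly \cite{belk}. We include the full argument.

\begin{theorem}[\textbf{Optimal Dimension}]
\label{thm:dim}
Let $d\ge2$. If $\mu=0$, $\eta=1/L$ and Assumption~\ref{ass} holds, then every strict contraction $K\to\R^d$ is realizable in dimension $2d$ for all large $H$. On the other hand, some strict contraction on a finite subset of $\R^d$ is not realizable in any dimension $n<2d$, whatever $H$, $N$, $q$, $\mu$, $L$ and $\eta\le1/L$.
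\end{theorem}

\begin{proof}
For the first claim, apply Lemma~\ref{lem:clock} to the program \eqref{eq:clean}. Give user $i$ the vector $z=Z\omega_i$, where $Z$ is large and the $\omega_i$ of Lemma~\ref{lem:mean} are placed in a coordinate plane. The drifts cancel in the mean.

For the second claim, take the regular simplex $v_0,\dots,v_d\in\R^d$ with $\langle v_j,v_k\rangle=\mathbb I[j=k]-\frac1{d+1}$. Let $K$ consist of the points $v_j$ and $v_j-v_k$ for $j\ne k$, and define
\[
\Psi(v_j)=v_j,\qquad\Psi(v_j-v_k)=v_j+v_k .
\]
Write two points of $K$ as $v_j-e$ and $v_l-e'$, where $e\in\{0\}\cup\{v_k:k\ne j\}$ and $e'\in\{0\}\cup\{v_k:k\ne l\}$. The map $\Psi$ changes their squared distance by $4\langle v_j-v_l,e-e'\rangle\le0$, so it is nonexpansive. Call the pair \emph{tight} if this change is zero. For a configuration $F:K\to\R^n$, put
\[
\tau(F)=\big\langle F(v_0)-F(v_1),\ F(v_1)-F(v_1-v_0)\big\rangle .
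\]
Both differences come from tight pairs. Also, $\tau(\id)=1$ and $\tau(\Psi)=-1$.

We claim that \emph{if $F$ preserves all tight distances and $\tau(F)=0$, then $n\ge2d$.} After a rigid motion, $F(v_j)=(v_j,0)$ for all $j$. For fixed $k$, all pairs in $\{v_j,\,v_j-v_k:j\ne k\}$ are tight, so $F$ moves this set rigidly. Hence $\nu_k=F(v_j)-F(v_j-v_k)$ does not depend on $j$, has norm $\|v_k\|$, and is orthogonal to the facet opposite $v_k$. Its first block is thus $t_kv_k$ for some scalar $t_k$. For distinct $j,k,l$, the pair $v_j-v_k$, $v_j-v_l$ is tight, so $\|\nu_k-\nu_l\|=\|v_k-v_l\|$. The $\nu_k$ therefore have the same Gram matrix as the $v_k$. In particular $\sum_k\nu_k=0$, which forces all $t_k$ to be equal. Since $t_0=\tau(F)=0$, the $\nu_k$ span a $d$-dimensional space orthogonal to $\R^d\times\{0\}$. This proves the claim.

Suppose now that $\rho\Psi$ is realizable in dimension less than $2d$ for a sequence $\rho\uparrow1$. Let $F_i(x)=(\id-\eta\nabla f_i)^H(x,0)$. The $F_i$ are nonexpansive and have mean $(\rho\Psi,0)$, so on every tight pair
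\[
\sum_ip_i\|\Delta F_i-(\Delta\Psi,0)\|^2\le2(1-\rho)\|x-x'\|^2 .
\]
Summing over the tight pairs, we find one user with $\Delta F_i=(\Delta\Psi,0)+o(1)$ on all of them. For this user, $\tau(F_i)<0$ once $\rho$ is close to one.

Interpolate each of this user's steps linearly. By \eqref{eq:disc} and $[a,b]\subseteq[0,1]$, each step satisfies $\langle\Delta-\Delta',\Delta'\rangle\ge0$, so no distance increases along the interpolation. All tight distances thus stay within $o(1)$ of their initial values. By continuity, $\tau$ vanishes at some intermediate configuration. After translation these configurations are bounded in $\R^{2d-1}$, and any limit point contradicts the claim.
\end{proof}

\section{Conclusion}

We studied what a round of agnostic FedAvg can do on smooth convex losses when the stepsize is held fixed. It can perform every map with Lipschitz constant at most $\rho_H$. This radius is exact, and its ratio to the classical contraction factor tends to one as local work grows. The availability-weighted objective of \cite{rk} describes the limit of vanishing stepsizes. With two or more local steps of any fixed size up to $1/L$, no surrogate losses can restore that description in general.

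These are worst-case statements. They concern bounded sets, and they rely on additional coordinates and on client drift that is large compared with the set. They show that an analysis of FedAvg which needs substantially more than contraction must obtain it from assumptions beyond smoothness and convexity, such as limited heterogeneity.

One question remains open. For fixed $H$, we have found the largest Lipschitz ball about zero that consists of realizable maps, but we have not described all realizable maps. Is there an intrinsic description of them, extending the role that cyclic monotonicity plays for $H=1$?

\end{document}
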